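# One-vs-the-Rest Loss Doubles Logit Margins in Adversarial Training of General Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast logit margins grow in adversarial training. Kanai et al. (2023) proved that one-vs-the-rest loss (OVR) produces twice the logit margin of weighted cross-entropy when a single logit vector is optimized directly from zero. We extend this law to arbitrary datasets, worst-case perturbations, and all networks that consist of a linear output layer on a feature extractor of polynomial growth. All layers are trained, and softmax attention and layer normalization are allowed. Once gradient flow brings the loss below an explicit threshold, the worst-case margin is $\log t+O(\log\log t)$ for cross-entropy and at least $2\log t-O(1)$ for OVR. For smooth networks, the same holds for minibatch training with a small constant step size. The factor two is sharp: with two classes it is the lower limit of the ratio for every such network, while with three classes every larger ratio occurs. Finally, we show that switching only one sample at a time to OVR can double the worst-case margin over the whole dataset.

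## 1 Introduction

Adversarial training minimizes the loss on worst-case perturbations of the data (Madry et al., 2018). A training sample withstands every admissible perturbation if the logit of its label always exceeds the other logits. The smallest gap between them, the logit margin, therefore measures progress on the most difficult samples.

Kanai et al. (2023) observed that reweighting cross-entropy fails to enlarge this margin. They proposed switching difficult samples to OVR, a method called SOVR. Their main theorem says that OVR asymptotically doubles the margin of cross-entropy, whatever constant weights are used. That theorem concerns one sample whose logits are free variables, so it involves no network, adversary, or switching. The theory of implicit bias gives precise rates for homogeneous and nearly homogeneous networks (Lyu & Li, 2020; Cai et al., 2025), but these classes exclude normalization layers and softmax attention. This leaves open *whether the doubling survives when a general network is trained against an adversary*.

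We show that it does. The only structure we use is the linear output layer. It forces the length of the entire training path, hidden layers included, to grow at most linearly in the logarithm of the inverse loss. The architecture can then affect the decay of the loss only through powers of $\log t$. As a result, the closed-form OVR trajectory of Kanai et al. is a lower bound for every such network, and cross-entropy reaches only half of it.

We then determine which ratios are possible and pass from gradient flow to minibatch training. We also analyze switching. If the samples are selected to maximize the objective, one switched sample suffices for every network in our class. The original SOVR rule selects by margin. We prove that it has the same effect at all but a vanishing fraction of steps under a stability condition on the features, and that it can fail without this condition.

## 2 Preliminaries

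### 2.1 Networks and Logit Margins

There are $N$ samples with labels $y_n\in\{1,\dots,K\}$, where $K\ge2$. The adversary may move the $n$-th input within a nonempty compact set $X_n$, such as an $L_\infty$ ball. Let $X=\bigcup_nX_n$. The logits are
$$z(x,\theta)=Wh(x,\varphi),\qquad \theta=(W,\varphi).$$
An output bias corresponds to a constant coordinate of $h$. All norms are Euclidean or Frobenius norms.

**Assumption 2.1.** The map $h$ is continuous, and there is a polynomial $\pi$ such that, for all $x\in X$ and $r\geq0$, the map $h(x,\cdot)$ is bounded by $\pi(r)$ and is $\pi(r)$-Lipschitz on $\{\|\varphi\|\le r\}$.

This assumption is in force throughout. It holds for networks built from affine and convolutional layers, residual connections, pooling, Lipschitz activations, softmax attention, and layer normalization with a positive stabilizing constant. Indeed, polynomial bounds of this kind are preserved by sums, products, and compositions. We call the network *smooth* if its first two derivatives in $\varphi$ also exist, are continuous in $(x,\varphi)$, and are bounded by a polynomial in $\|\varphi\|$.

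Let $m(z,y)=z_y-\max_{k\ne y}z_k$, which is the negative of the logit margin loss. The worst-case margins are
$$M_n(\theta)=\min_{x\in X_n}m(z(x,\theta),y_n),\qquad M(\theta)=\min_nM_n(\theta).$$

### 2.2 Weighted and Switching Adversarial Training

Put $\ell(u)=\log(1+e^{-u})$ and $\sigma(u)=1/(1+e^{-u})$. The two losses are
$$\ell_{\rm CE}(z,y)=\log\Big(1+\sum_{k\ne y}e^{-(z_y-z_k)}\Big),\qquad \ell_{\rm OVR}(z,y)=\ell(z_y)+\sum_{k\ne y}\ell(-z_k).$$
For a nonempty compact set $\mathcal A\subset[0,\infty)^{2N}$ of weights, define
$$\mathcal L(\theta)=\max_{(\alpha,\beta)\in\mathcal A}\sum_{n=1}^N\max_{x\in X_n}\big[\alpha_n\ell_{\rm CE}(z(x,\theta),y_n)+\beta_n\ell_{\rm OVR}(z(x,\theta),y_n)\big].\tag{1}$$
Let $\bar\alpha_n$ and $\bar\beta_n$ be the maxima of $\alpha_n$ and $\beta_n$ over $\mathcal A$. We require $\bar\alpha_n+\bar\beta_n>0$ for all $n$, and write $c$ for the smallest nonzero number among all $\bar\alpha_n$ and $\bar\beta_n$. We call (1) a *CE objective* if every $\bar\beta_n$ is zero, and an *OVR objective* if every $\bar\beta_n$ is positive.

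A one-point set $\mathcal A$ gives adversarial training with fixed weights. For another example, fix $\lambda>0$ and an integer $1\le r\le N$, and let
$$\mathcal A=\{(\mathbf 1-\mathbf 1_{\mathbb L},\ \lambda\mathbf 1_{\mathbb L}):\ \mathbb L\subset\{1,\dots,N\},\ |\mathbb L|=r\}.$$
We call this *worst-case switching*. It applies OVR to the $r$ samples with the largest values of $\lambda\max_x\ell_{\rm OVR}-\max_x\ell_{\rm CE}$, and cross-entropy to the rest. It is an OVR objective even for $r=1$. The original SOVR instead attacks the cross-entropy and switches the samples with the smallest margins. We treat it in Section 4.4.

### 2.3 Doubling for a Free Logit Vector

Let $\omega$ be the inverse of $u\mapsto u+e^u$. In terms of the Lambert function $\mathcal W$,
$$\omega(\tau)=\tau-\mathcal W(e^\tau)=\log\tau+o(1)\qquad(\tau\to\infty).$$
Theorem 4.5 of Kanai et al. (2023) treats gradient flow with $N=1$, $h\equiv1$, $W(0)=0$, and constant weights. It shows that OVR with weight $w$ has margin $2\omega(wt+1)$, and that the ratio of this margin to that of cross-entropy tends to two.

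## 3 Evaluation of Logit Margins via the Training Loss

For a general network, individual logits have no closed form. We follow one scalar that controls all of them.

**Definition 3.1.** At $x\in X_n$, the *CE scores* are $z_{y_n}-z_k$ for $k\ne y_n$. The *OVR scores* are $z_{y_n}$ and $-z_k$ for $k\neq y_n$. Let $q(\theta)$ be the minimum, over $n$ and $x\in X_n$, of the CE scores with $\bar\alpha_n>0$ and the OVR scores with $\bar\beta_n>0$. Define $Q(\theta)$ and $\nu(\theta)$ by
$$\mathcal L=c\,\ell(Q),\qquad \nu=\frac{c}{1+e^{Q}}=c\,(1-e^{-\mathcal L/c}).$$

Thus $Q>0$ exactly when $\mathcal L<c\log2$.

**Proposition 3.2.** There is a constant $C$ such that $Q\le q\le Q+C$ whenever $Q>0$. In that case, $M_n\ge Q$ for all $n$, and $M_n\ge2Q$ if $\bar\beta_n>0$. For a CE objective, $M=q$.

The factor two arises because a margin is one CE score but a sum of two OVR scores. Our task is to show that $Q$ grows at the same rate for all objectives and networks. We start from the following property of the Clarke subdifferential $\partial\mathcal L$.

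**Lemma 3.3.** If $Q(\theta)>0$ and $(v_W,v_\varphi)\in\partial\mathcal L(\theta)$, then $-\langle W,v_W\rangle\ge\nu Q$.

Appendix A contains the proofs of all statements.

## 4 Main Results

### 4.1 Behavior of Logit Margins under Gradient Flow

**Assumption 4.1.** The curve $\theta(t)$, $t\ge0$, is locally absolutely continuous. For almost every $t$,
$$\dot\theta\in-\partial\mathcal L(\theta),\qquad \frac{d}{dt}\mathcal L(\theta)=-\|\dot\theta\|^2.\tag{2}$$
In addition, $\mathcal L(\theta(0))<c\log2$.

The identity in (2) follows from the inclusion whenever the locally Lipschitz function $\mathcal L$ is subdifferentially regular or definable in an o-minimal structure (Davis et al., 2020, Section 5). The first case includes smooth networks. The second includes the usual ReLU and attention networks with semialgebraic $X_n$ and $\mathcal A$. In both cases solutions exist for all time, since (2) gives $\|\theta(t)-\theta(0)\|^2\le t\mathcal L(\theta(0))$.

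The last condition is the standard separation condition of implicit bias theory. It suffices that it holds at some time, which we take as the origin. For frozen features with $\inf\mathcal L=0$, convexity guarantees this from every initialization. In particular, it holds in the problem of Section 2.3.

**Lemma 4.2.** Under Assumption 4.1, $Q/\|W\|$ is nondecreasing. If $\gamma>0$ denotes its initial value, then almost everywhere
$$\dot Q\ge\gamma^2\nu,\qquad \dot Q\ge\gamma\|\dot\theta\|.$$

The first inequality bounds $Q$ from below. The second confines all parameters, including $\varphi$, and this yields a matching upper bound.

**Lemma 4.3.** Under Assumption 4.1, $\|\theta(t)\|=O(\log t)$ and
$$\omega(c\gamma^2t+1)\le Q(\theta(t))\le\log t+O(\log\log t).$$

These lemmas lead to our main theorem.

**Theorem 4.4.** Under Assumptions 2.1 and 4.1, the following hold.

(a) For every sample with $\bar\beta_n>0$ and every $t\ge0$,
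$$M_n(\theta(t))\ge2\,\omega(c\gamma^2t+1).$$
In particular, every OVR objective has $M(\theta(t))\ge2\log t-O(1)$.

(b) Every CE objective has
$$\log t-O(1)\le M(\theta(t))\le\log t+O(\log\log t).$$

(c) For any such flow of an OVR objective and any such flow of a CE objective,
$$\liminf_{t\to\infty}\frac{M(\theta^{\rm OVR}(t))}{M(\theta^{\rm CE}(t))}\ge2.\tag{3}$$

The bound in (a) is the free-logit trajectory of Section 2.3 with $w=c\gamma^2$. In that problem all OVR scores coincide by symmetry, so $M=2q$, and Lemma 4.3 recovers the limit two of Kanai et al.

The two runs in (c) may use different weights, initial points, and networks. A larger architecture therefore does not let cross-entropy catch up. For worst-case switching, (a) applies to every sample, although as few as one is switched at a time.

The $\log\log t$ term in (b) cannot be removed. For homogeneous networks of degree $D$ without perturbations, the logistic loss has order $1/(t\log^{2-2/D}t)$ (Lyu & Li, 2020).

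### 4.2 Sharpness of the Factor Two

Whether (3) is an equality depends on the number of classes.

**Theorem 4.5.**

(a) If $K=2$, equality holds in (3) for all networks, datasets, and flows covered by Theorem 4.4.

(b) For every $\rho>2$, there is a linear model on six samples with $K=3$ for which the ratio in (3) converges to $\rho$.

Hence the exact limit two does not extend to general datasets, and two is the best constant that holds universally.

### 4.3 Extension for Minibatch Training

In each epoch, write $\mathcal L=\sum_{i=1}^I\mathcal L_i$ in one of two ways. Either $I=1$, or $\mathcal A$ is a single point and the $\mathcal L_i$ are the partial sums of (1) over a partition of the data into minibatches. The partition and its order may change arbitrarily between epochs. An epoch performs
$$\theta\leftarrow\theta-\eta v,\qquad v\in\partial\mathcal L_i(\theta),\qquad i=1,\dots,I.\tag{4}$$
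For a smooth network, the gradient at worst-case perturbations and weights is a valid choice of $v$. The maximization makes $\mathcal L$ nonsmooth even then, so a step can increase it.

**Theorem 4.6.** Let the network be smooth and let $\mathcal L(\theta_0)<c\log2$. There is $\eta_0>0$ such that, for every constant step size $\eta\in(0,\eta_0]$, the iterate $\theta_j$ after $j$ epochs of (4) satisfies
$$\log j-O(1)\le Q(\theta_j)\le\log j+O(\log\log j).$$
Consequently, $M(\theta_j)\ge2\log j-O(1)$ for OVR objectives, $M(\theta_j)=\log j+O(\log\log j)$ for CE objectives, and (3) holds along the iterates.

### 4.4 Extension for Margin-based Switching and Adaptive Weights

The original SOVR, and reweighting methods such as GAIRAT and MAIL, need not follow the gradient of an objective of the form (1). To cover them, let step $t$ choose a minibatch $\mathbb B_t$, points $x_{t,n}\in X_n$, and weights $\alpha_{t,n},\beta_{t,n}\in[0,\bar w]$. These choices may depend on the whole history. Set
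$$f_t(\theta)=\sum_{n\in\mathbb B_t}\big[\alpha_{t,n}\ell_{\rm CE}(z(x_{t,n},\theta),y_n)+\beta_{t,n}\ell_{\rm OVR}(z(x_{t,n},\theta),y_n)\big],$$
$$W_{t+1}=W_t-\eta\nabla_Wf_t(\theta_t),\qquad \varphi_{t+1}\in\varphi_t-\kappa_t\partial_\varphi f_t(\theta_t).\tag{5}$$
Here $\eta>0$ is arbitrary and $0\le\kappa_t\le\eta$. We need neither smoothness nor a small initial loss. Instead we use the following condition on the trajectory.

**Assumption 4.7.** We have $\|\varphi_t\|\le t^{o(1)}$. Moreover, there are a matrix $U$ and a time $t_1$ such that, for all $t\ge t_1$, all $n$, and all $x\in X_n$, every OVR score of $Uh(x,\varphi_t)$ is at least one.

**Theorem 4.8.** Let the iterates (5) satisfy Assumption 4.7.

(a) Suppose that, for some constants $E$ and $\lambda>0$:

- every sample occurs in any $E$ consecutive minibatches;
- the attack satisfies $m(z(x_{t,n},\theta_t),y_n)\le M_n(\theta_t)+o(\log t)$;
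- at each step, a sample with the smallest attacked margin in $\mathbb B_t$ has $\beta_{t,n}\ge\lambda$.

Then, for every $\epsilon\in(0,2)$,
$$\#\{1\le t\le T:\ M(\theta_t)<(2-\epsilon)\log t\}\le T^{1-\epsilon/2+o(1)}.$$

(b) If all $\beta_{t,n}$ vanish, then $M(\theta_t)\le(1+o(1))\log t+J_t$, where $J_t=\max_{s<t}(M(\theta_{s+1})-M(\theta_s))_+$ is the largest gain in a single step.

A maximizer of the cross-entropy has margin at most $M_n+\log(K-1)$. Thus (a) covers SOVR with its own attack objective and any positive number of switched samples per minibatch. Part (b) covers all bounded adaptive weights. The next proposition replaces Assumption 4.7 by conditions that can be imposed in advance.

**Proposition 4.9.** Suppose that, for some $U$, all OVR scores of $Uh(x,\varphi_0)$ are positive on every $X_n$. For every $W_0$, $\eta$, and $\bar w$, there is $\kappa>0$ such that $\kappa_t\le\kappa/\log^3(t+3)$ implies Assumption 4.7 and $J_t=O(1)$.

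For margin-based switching, a small loss alone is not enough.

**Proposition 4.10.** For every $\delta>0$, there are a problem with $N=K=2$, no perturbations, and piecewise linear $h$, and an initial point of total OVR loss below $\delta$, with the following property. For all sufficiently small $\eta=\kappa_t$, full-batch SOVR with unit weights and one switched sample has $M(\theta_t)\le0$ for all large $t$. Here $\varphi$ is a scalar, and derivatives at kinks are taken from the right.

For small $\delta$, Theorem 4.4 applies to worst-case switching from the same point and gives margin at least $2\log t-O(1)$.

## 5 Related Work

The comparison of the two losses and the switching method are due to Kanai et al. (2023). Logarithmic growth under exponentially tailed losses was established for linear models by Soudry et al. (2018). Charles et al. (2019), Li et al. (2020), and Feng & Paudice (2026) studied adversarial training of binary linear models, the last with arbitrary constant step sizes. Lyu & Zhu (2022) characterized limit directions in adversarial training of homogeneous networks. Xu et al. (2021) and Zhai et al. (2023) showed, under various assumptions, that sample weights do not change the limit direction. These works do not compare OVR with cross-entropy.

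The closest techniques are those of Lyu & Li (2020) and Kunin et al. (2023). The former introduced the smoothed normalized margin and proved its monotonicity. The latter extended this to quasi-homogeneous models, a class that allows only the output layer to be scaled, and deduced that the loss tends to zero. Lemma 3.3, the monotonicity in Lemma 4.2, and the lower bound on $Q$ adapt their argument to (1). Our additional step is to control the motion of the unscaled parameters, which gives the upper bound needed for a comparison of losses.

Cai et al. (2025) obtained tight rates and directional convergence for nearly homogeneous networks, and left normalization layers and softmax attention to future work. Lemma 4.3 and Theorem 4.6 give the loss rate for these architectures up to powers of $\log t$. We do not prove directional convergence.

Maximizing over subsets of samples follows the average top-$k$ loss (Fan et al., 2017). Comparing iterates with a flow over short intervals is standard in stochastic approximation (Benaïm et al., 2005). The proof of Theorem 4.8 builds on the perceptron argument of Novikoff (1962).

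## 6 Conclusion

We proved that, after the data are robustly separated, OVR asymptotically attains at least twice the worst-case logit margin of weighted cross-entropy for general networks with a linear output layer. The constant is optimal, and one suitably chosen switched sample suffices. Like the theorem they extend, our results concern unnormalized training margins without weight decay, and they do not by themselves imply higher robust test accuracy. We do not know whether the exceptional steps in Theorem 4.8(a) can be eliminated.

## A Proofs

The letter $C$ denotes positive constants that do not depend on time and may change between occurrences. Write $\mathcal L(\theta)=\max_\xi f(\theta;\xi)$, where $\xi$ ranges over the compact set $\mathcal A\times\prod_nX_n$ and $f$ is the weighted sum in (1).

We use the elementary bounds
$$\|\nabla_z\ell_*\|\le2\ell_*,\qquad\|\nabla_z^2\ell_*\|\le2\ell_*,\qquad *\in\{\mathrm{CE},\mathrm{OVR}\}.\tag{6}$$
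For cross-entropy, the $\ell_1$ norm of the gradient and the trace of the positive semidefinite Hessian are at most $2(1-e^{-\ell_{\rm CE}})$. For OVR, (6) follows from $0\le\ell''\le|\ell'|\le\ell$.

### A.1 Proof of Proposition 3.2

Some element of $\mathcal A$ gives weight at least $c$ to a term containing the smallest score. Hence $\mathcal L\ge c\ell(q)$, that is, $Q\le q$. The inequality $\log(1+u)\le u$ gives $\mathcal L\le Ce^{-q}$. For $Q>0$ we also have $\mathcal L\ge ce^{-Q}/2$, so $q\le Q+C$. The remaining claims hold because $z_y-z_k$ is both a CE score and a sum of two OVR scores. ∎

### A.2 Proof of Lemma 3.3

We first show that
$$v_W\in\operatorname{conv}\{\nabla_Wf(\theta;\xi):\ f(\theta;\xi)=\mathcal L(\theta)\}.\tag{7}$$
Suppose $\mathcal L$ is differentiable at $\theta'$, and $\xi'$ is a maximizer there. Then $\mathcal L-f(\cdot;\xi')$ has a minimum at $\theta'$, so $\nabla_W\mathcal L(\theta')=\nabla_Wf(\theta';\xi')$. Both $f$ and $\nabla_Wf$ are jointly continuous. By compactness, any limit of these gradients as $\theta'\to\theta$ equals $\nabla_Wf(\theta;\xi)$ for a maximizer $\xi$ at $\theta$. Taking convex hulls proves (7).

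Fix a maximizer $\xi$. Write $f(\theta;\xi)=\sum_jw_jl_j$ with $w_j>0$, where each $l_j$ is a cross-entropy term or one logistic term of OVR. Thus $l_j=\log(1+\sum_ie^{-q_{ji}})$, with scores $q_{ji}\ge Q$ that are linear in $W$. Some element of $\mathcal A$ gives $l_j$ weight at least $c$, so $l_j\le\mathcal L/c$. By concavity of $1-e^{-u}$,
$$-\langle W,\nabla_Wl_j\rangle=\frac{\sum_iq_{ji}e^{-q_{ji}}}{1+\sum_ie^{-q_{ji}}}\ge Q(1-e^{-l_j})\ge Q\,l_j\,\frac{1-e^{-\mathcal L/c}}{\mathcal L/c}=\frac{\nu Q}{\mathcal L}\,l_j.$$
Multiply by $w_j$, sum over $j$, and apply (7). ∎

### A.3 Proof of Lemma 4.2

Since $c\ell'(Q)=-\nu$, (2) gives $\dot Q=\|\dot\theta\|^2/\nu$. Thus $Q$ stays positive, and hence $W\ne0$. By Lemma 3.3,
$$\|\dot\theta\|\ge\frac{d}{dt}\|W\|\ge\frac{\nu Q}{\|W\|}.$$
It follows that
$$\dot Q\ge\frac{Q}{\|W\|}\|\dot\theta\|\ge\frac{Q}{\|W\|}\frac d{dt}\|W\|.$$
Therefore $Q/\|W\|$ is nondecreasing. Substituting $Q/\|W\|\ge\gamma$ into the two displays gives $\dot Q\ge\gamma\|\dot\theta\|\ge\gamma^2\nu$. ∎

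### A.4 Proof of Lemma 4.3

Write $Q(t)=Q(\theta(t))$. The first inequality of Lemma 4.2 reads $\frac d{dt}(Q+e^Q)\ge c\gamma^2$. Since $Q(0)+e^{Q(0)}\ge1$, integration gives the lower bound.

The second inequality gives
$$\|\theta(t)\|\le\|\theta(0)\|+Q(t)/\gamma.\tag{8}$$
By (6), the logarithm of each loss is $2$-Lipschitz in $z$. Nonnegative sums and maxima preserve a common Lipschitz bound on logarithms. By Assumption 2.1, the local Lipschitz constant of $\log\mathcal L$ is therefore at most polynomial in $\|\theta\|$. With (8), this yields $\|\dot\theta\|\le C(1+Q)^D\mathcal L$ for some $D$.

Since $\mathcal L\le ce^{-Q}\le2\nu$, we get $e^Q\dot Q\le C(1+Q)^{2D}$. As $Q$ is nondecreasing,
$$e^{Q(t)}\le e^{Q(0)}+Ct\,(1+Q(t))^{2D}.\tag{9}$$
Taking logarithms first gives $Q(t)=O(\log t)$. Substituting this back into (9) gives the upper bound, and (8) gives the bound on $\|\theta(t)\|$. ∎

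### A.5 Proof of Theorem 4.4

By Proposition 3.2, $M_n\ge2Q$ if $\bar\beta_n>0$, and $Q\le M\le Q+C$ for a CE objective. Lemma 4.3 now gives (a) and (b). Dividing gives (c). ∎

### A.6 Proof of Theorem 4.5

**(a)** By Theorem 4.4, it suffices to rule out that the flow of an OVR objective has $M\ge(2+4\epsilon)\log t$ for some $\epsilon>0$ and all large $t$. Suppose that it does.

Let $w=w_1+w_2$ be the sum of the rows of $W$. Fix a maximizer $\xi$, and let $a_n=z_{y_n}$ and $b_n=-z_{3-y_n}$ at its $n$-th point. Then $a_n-b_n=\langle w,h\rangle$. The logit derivatives of cross-entropy sum to zero, so
$$\langle w,(\nabla_{w_1}+\nabla_{w_2})f\rangle=\sum_n\beta_n\,|a_n-b_n|\,|\sigma(-a_n)-\sigma(-b_n)|.\tag{10}$$

The cross-entropy terms, together with the OVR terms that have $\min(a_n,b_n)\ge(1+\epsilon)\log t$, contribute $O(t^{-1-\epsilon})$ to $f=\mathcal L$. Lemma 4.3 gives $\mathcal L\ge t^{-1-o(1)}$. Hence the other OVR terms contribute at least $\mathcal L/2$ for large $t$.

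For each of those terms, $a_n+b_n\ge M$ implies $|a_n-b_n|\ge2\epsilon\log t$. Both scores are positive, so for large $t$,
$$|\sigma(-a_n)-\sigma(-b_n)|\ge(\tfrac12-t^{-2\epsilon})e^{-\min(a_n,b_n)}\ge\tfrac18(\ell(a_n)+\ell(b_n)).$$
These estimates are uniform in $\xi$. By (7) and (10),
$$\frac d{dt}\frac{\|w\|^2}2\le-\frac\epsilon8\,\mathcal L\log t$$
for almost all large $t$. Thus $\int_1^\infty\mathcal L\log t\,dt<\infty$. Put $d_k=2^k\mathcal L(\theta(2^k))$. Since the loss is nonincreasing, $\sum_kkd_k<\infty$.

By (2) and Cauchy–Schwarz, the path has length at most $\sqrt{d_k}$ on $[2^k,2^{k+1}]$. A second application of Cauchy–Schwarz gives
$$\|\theta(t)\|\le C+\Big(\sum_kkd_k\Big)^{1/2}\Big(\sum_{1\le k\le\log_2t}\frac1k\Big)^{1/2}=O\big(\sqrt{\log\log t}\big).$$
By Assumption 2.1, the logits are then bounded by a polynomial in $\log\log t$. This contradicts $M\ge2\log t$.

**(b)** Let $A=\rho-1>1$. The inputs are the six permutations of $(A,-1,-A)$, each labeled by the position of $A$. Take $h(x)=x$, no perturbations, unit weights, and $W(0)=0$.

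By symmetry and uniqueness, the OVR flow has equal diagonal entries $p$ and equal off-diagonal entries $r$. Each row has the scores $p$ and $u_\pm=Ap-(A\pm1)r$, each occurring twice. The flow is
$$\dot p=2\sigma(-p)+2A\sigma(-u_+)+2A\sigma(-u_-),\qquad \dot r=-(A+1)\sigma(-u_+)-(A-1)\sigma(-u_-).$$
Thus $p\ge0\ge r$ and $u_\pm\ge Ap\ge p$. This gives $2\le\frac d{dt}(p+e^p)\le4A+2$, so $p=\log t+O(1)$. Then $|\dot r|=O(t^{-A})$, and $r$ is bounded.

Consequently, $z(x)=x\log t+O(1)$ and $M=\rho\log t+O(1)$. The CE objective is convex with infimum zero, so its flow eventually satisfies Assumption 4.1. Theorem 4.4(b) completes the proof. ∎

### A.7 Proof of Theorem 4.6

We let each epoch last time $\eta$ and compare blocks of epochs with the flow. Constants in this proof do not depend on $\eta$ or on the block. Put $Q_0=Q(\theta_0)$ and $\gamma=Q_0/(2\|W_0\|)$. Call $\theta$ *admissible* if
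$$Q(\theta)\ge Q_0,\qquad \frac{\|W\|}{Q(\theta)}\le\frac1\gamma,\qquad\|\theta-\theta_0\|\le\frac4\gamma(Q(\theta)-Q_0).$$

**Local bounds.** Let a block start at an admissible $\theta$, and write $Q=Q(\theta)$. By (6), smoothness, and admissibility, we can choose $\Lambda=C(1+Q)^D\ge1$ such that $\|\nabla f\|,\|\nabla^2f\|\le\Lambda f$ within distance one of $\theta$. This holds for every $\xi$ and for every partial sum of $f$.

Put $b=e\Lambda\mathcal L(\theta)$. On the ball of radius $1/\Lambda$ around $\theta$, the following hold.

- The value of $\mathcal L$ is within a factor $e$ of $\mathcal L(\theta)$.
- Both $\mathcal L$ and the $\mathcal L_i$ are $b$-Lipschitz and become convex after adding $b\|\cdot\|^2/2$.
- We have $1\le\mathcal L/\nu\le1+\mathcal L/c\le3$. Hence $Q(\cdot)$ is $3\Lambda$-Lipschitz, and $\mathcal L$ and $\nu$ are within constant factors of $e^{-Q}$.

Since $b\Lambda\le C$, for small $\eta$ we can choose the block duration $\tau$ to be a multiple of $\eta$ with
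$$\frac1{4Nb\Lambda}\le\tau\le\frac1{2Nb\Lambda}.$$
An epoch moves the parameters by at most $N\eta b$. Thus the iterates stay in the interior of the ball during the block. So does the flow $u(s)$, $0\le s\le\tau$, started at $\theta$.

**Distance to the flow.** Let $\bar\theta(s)$ interpolate the ends of the epochs linearly, and put $\delta=\bar\theta-u$. Within an epoch,
$$\dot{\bar\theta}=-\sum_iv_i,\qquad v_i\in\partial\mathcal L_i(p_i),\qquad\|p_i-\bar\theta(s)\|\le2N\eta b,$$
where the $p_i$ are the intermediate iterates. By the sum rule, $\dot u=-\sum_iv_i'$ with $v_i'\in\partial\mathcal L_i(u)$. The convexity above gives $\langle v_i-v_i',p_i-u\rangle\ge-b\|p_i-u\|^2$. Using $\eta b\le1$, we obtain
$$\frac12\frac d{ds}\|\delta\|^2\le\sum_i\big(b\|p_i-u\|^2+4N\eta b^2\big)\le2Nb\|\delta\|^2+C\eta b^2.$$
Gronwall's inequality gives $\|\delta(\tau)\|^2\le C\eta b^2\tau\le C\eta e^{-Q}$.

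**Progress in a block.** Let $\Delta=Q(u(\tau))-Q$. By Lemma 4.2, $\|W\|/Q$ does not increase along $u$, and
$$\Delta\ge\frac{\tau e^{-Q}}C\ge\frac1{C\Lambda^2},\qquad\|u(\tau)-\theta\|\le\frac\Delta\gamma.$$
As $\Lambda$ is polynomial in $Q$, we have $\Lambda\|\delta(\tau)\|\le C\sqrt\eta\,e^{-Q/4}\Delta$. For small $\eta$, the endpoint $\theta^+=\bar\theta(\tau)$ and the value $Q^+=Q(\theta^+)$ therefore satisfy
$$\frac\Delta2\le Q^+-Q\le3,\qquad\|\theta^+-\theta\|\le\frac{2\Delta}\gamma\le\frac4\gamma(Q^+-Q),$$
and
$$\frac{\|W^+\|}{Q^+}-\frac{\|W\|}{Q}\le\frac{(1+3\Lambda/\gamma)\|\delta(\tau)\|}{Q_0}\le C\sqrt\eta\,e^{-Q/4}(Q^+-Q).$$

Over any number of consecutive blocks,
$$\sum e^{-Q/4}(Q^+-Q)\le e^{3/4}\int_0^\infty e^{-s/4}\,ds.$$
The ratio $\|W\|/Q$ starts at $1/(2\gamma)$ and thus rises by at most $C\sqrt\eta$ in total. For small $\eta$, induction shows that every block starts at an admissible point.

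**Rates.** The bounds on $\Delta$ and $\tau$ give $\tau/C\le e^{Q^+}-e^Q\le C\Lambda^2\tau$. Summing, at every block endpoint $t$ we have $e^{Q(t)}\ge t/C$ and (9). Within a block, $Q$ varies by at most $6$. Using the next endpoint for the lower bound and the previous one for the upper bound proves the claim at $t=\eta j$. Proposition 3.2 gives the statements about margins. ∎

### A.8 Proof of Theorem 4.8

The negative logit gradient of $f_t$ is a combination of at most $2NK$ gradients of scores $q_{t,i}$, with coefficients $g_{t,i}\ge0$. The CE score $z_y-z_k$ has coefficient $\alpha_{t,n}\operatorname{softmax}(z)_k$. An OVR score has coefficient $\beta_{t,n}\sigma(-q_{t,i})$. In both cases,
$$g_{t,i}\le\bar w\min(1,e^{-q_{t,i}}).$$
Put $g_t=\sum_ig_{t,i}\le C$ and $S_T=\sum_{t_1\le t<T}g_t$.

Let $H_T\ge1$ bound the size and the Lipschitz constant of $h(x,\cdot)$, for all $x\in X$, on an open ball containing $\varphi_0,\dots,\varphi_{T-1}$. For $t<T$,
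$$\|W_{t+1}-W_t\|\le CH_Tg_t,\qquad\|\varphi_{t+1}-\varphi_t\|\le C\kappa_t\|W_t\|H_Tg_t.\tag{11}$$
Scores are linear in $W$, and $g_{t,i}(q_{t,i}-\log T)\le\bar w/T$. Hence, for $t_1\le t<T$,
$$\langle W_{t+1}-W_t,U\rangle\ge\eta g_t,\qquad\langle W_{t+1}-W_t,W_t\rangle=\eta\sum_ig_{t,i}q_{t,i}\le\eta g_t\log T+\frac CT.$$
Summing, and using (11) with $g_t^2\le Cg_t$, gives
$$S_T\le C(1+\|W_T\|),\qquad\|W_T\|^2\le C+C(\log T+H_T^2)S_T.$$
Together these imply
$$S_T+\|W_T\|\le C(\log T+H_T^2).\tag{12}$$
Assumptions 2.1 and 4.7 allow $H_T=T^{o(1)}$. Thus $S_T\le T^{o(1)}$. By (11) and (12), any step $t\le2T$ changes every logit on $X$ by at most $T^{o(1)}g_t$.

**(a)** Let $\mu_s$ be the smallest attacked margin in $\mathbb B_s$. A sample attaining it has an OVR score of at most $\mu_s/2$. Hence $g_s\ge\lambda\sigma(-\mu_s/2)$.

Fix $\delta>0$, and call $t\in[t_1,T]$ *quiet* if
$$\sum_{s=t}^{t+E-1}g_s\le T^{-(1-\epsilon/2+\delta)}.$$
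At most $ES_{T+E}T^{1-\epsilon/2+\delta}$ of these times are not quiet.

If $t$ is quiet, then $\mu_s\ge(2-\epsilon+2\delta)\log T-O(1)$ throughout its window, and the logits change by $o(1)$ during the window. Each sample $n$ is visited at some time $s$ in the window. Therefore, for large $T$,
$$M_n(\theta_t)\ge M_n(\theta_s)-o(1)\ge\mu_s-o(\log T)\ge(2-\epsilon)\log T.$$
Since $\delta$ is arbitrary, (a) follows.

**(b)** Fix $\epsilon>0$. For large $T$, there is a last time $s\le T$ with $M(\theta_s)\le(1+\epsilon)\log T$. If $s=T$, we are done. Otherwise $g_t\le CT^{-1-\epsilon}$ for $s<t<T$, so
$$M(\theta_T)\le M(\theta_{s+1})+T^{-\epsilon+o(1)}\le(1+\epsilon)\log T+J_T+o(1).$$
Since $\epsilon$ is arbitrary, (b) follows. ∎

### A.9 Proof of Proposition 4.9

By compactness, we may scale $U$ so that its OVR scores at $\varphi_0$ are at least two. Choose $r>0$ such that they are at least one whenever $\|\varphi-\varphi_0\|\le r$.

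Suppose $\varphi_0,\dots,\varphi_{T-1}$ lie in this ball. The derivation of (12), with $t_1=0$, gives $S_t+\|W_t\|\le C\log(t+3)$ for all $t\le T$. The constant does not depend on $\kappa$. By (11),
$$\|\varphi_T-\varphi_0\|\le C\kappa\sum_{t<T}\frac{g_t}{\log^2(t+3)}.$$
The terms with $2^j\le\log(t+3)<2^{j+1}$ contribute at most $C2^j/4^j$ to the sum. Thus $\|\varphi_T-\varphi_0\|\le C\kappa\le r$ for small $\kappa$.

Induction proves Assumption 4.7. By (11), one step changes the logits by at most $C(1+\kappa_t\log^2(t+3))$, so $J_t=O(1)$. ∎

### A.10 Proof of Proposition 4.10

Let $y_1=1$, $y_2=2$, $W_0=\operatorname{diag}(1,-1)$, and $\varphi_0=0$. Put $\psi=\Gamma\varphi$, with $\Gamma>0$ chosen below. Set $h(x_1,\varphi)=(a_1,b_1)$ and $h(x_2,\varphi)=-(a_2,b_2)$. At $W_0$, sample $n$ then has OVR scores $a_n,b_n$ and margin $a_n+b_n$.

For $\psi\in[0,4]$, let $a_1=b_1=B+\psi$. Let $(a_2,b_2)$ interpolate linearly between the following values at $\psi=0,1,2,3,4$:
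$$(B+1,B+2),\quad(-A,A+2B+3),\quad(-A,A+2B+3),\quad(1-A,A-1),\quad(0,0).$$
Extend both maps by constants outside $[0,4]$. Choose $B>0$ with $4e^{-B}<\delta$, which makes the initial OVR loss smaller than $\delta$. Choose $A>1$ with $(2B+4)e^{1-A}\le1/2$.

At $W_0$, sample 1 is switched on $[0,1]$ and sample 2 is switched on $[2,4]$. On both intervals the two margins differ by at least one. The term of sample 2 has nonpositive right derivative in $\psi$:

- On $[0,1)$, it is a cross-entropy with constant margin.
- On $[1,2)$, its features are constant.
- On $[2,3)$, the derivative is $-\sigma(-a_2)+(2B+4)\sigma(-b_2)\le0$.
- On $[3,4)$, it equals the even convex function $\ell(-u)+\ell(u)$, with $u$ decreasing to zero.

Under either loss, the term of sample 1 has derivative at most $-2c_0$, where $c_0=\sigma(-2B-8)$. By uniform continuity on each piece, there is $r>0$, independent of $\Gamma$, with the following property. Whenever $\|W-W_0\|\le r$, the selections on $[0,1]$ and $[2,4]$ are unchanged, and the total right derivative in $\psi$ is at most $-c_0$ on $[0,4)$.

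In this region, each step raises $\psi$ by at least $\eta\Gamma^2c_0$ and moves $W$ by at most $C\eta$, where $C$ is independent of $\eta$ and $\Gamma$. Reaching $\psi\ge4$ takes at most $1+4/(\eta\Gamma^2c_0)$ steps. During these steps, $W$ moves by at most $C\eta+4C/(\Gamma^2c_0)$. This is less than $r$ for large $\Gamma$ and small $\eta$, so the iterates do reach $\psi\ge4$.

From then on, the derivative in $\varphi$ vanishes and $h(x_2,\varphi_t)=0$. Hence $M_2(\theta_t)=0$ at all later steps. ∎
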